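# The law of the log-determinant for conditional single index $U$-statistics of locally stationary functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** In finite dimension, the maximal error of a kernel estimator obeys the law of the logarithm. We find the law that replaces it for functional single index estimators, when the maximum also runs over a ball of directions in a Hilbert space. The logarithm becomes $\Gamma=\log\det(I+R^2h^{-2}\Sigma)$, where $\Sigma$ is the covariance of a Gaussian reference measure, $R$ is the radius of the ball and $h$ is the bandwidth. The limit constant is the ground state energy of a spherical spin glass. For the Gaussian kernel we compute it in closed form, and the formula changes when the eigenvalues decay like $j^{-3}$. The law holds for conditional $U$-statistics of every order, under local stationarity and absolute regularity. It yields a necessary and sufficient bandwidth condition for uniform consistency, and the minimax rate.

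**Keywords:** conditional $U$-statistics; functional single index; law of the logarithm; Fredholm determinant; Parisi formula

**Mathematics Subject Classification:** 60G15, 62G08, 62G20, 62R10, 82B44

## 1. Introduction and motivations

Stute [25] introduced conditional $U$-statistics to estimate $\mathbb E(\varphi(Y_1,\dots,Y_m)\mid X_1=x_1,\dots,X_m=x_m)$. They include the Nadaraya–Watson estimator and conditional versions of the variance, Gini's mean difference and Kendall's tau. For Euclidean covariates, the uniform behaviour of kernel estimators is described by the law of the logarithm [15, 24]. If $N$ is the local sample size, the maximal error is asymptotic to an explicit multiple of $\sqrt{\log(1/h)/N}$. This law identifies the admissible bandwidths and calibrates simultaneous bands [11]. Upper bounds for general $m$ are given in [14].

For a functional covariate, the single index method [1, 8, 17] smooths along one projection $\langle\theta,X\rangle$. Since $\theta$ is chosen from the data, one needs control that is uniform in $\theta$. Such control has been obtained by making the set of directions small, for example finite with polynomial cardinality [22]. Bouzebda [6] considers single index conditional $U$-statistics of locally stationary series, with smoothing in time as in [27]. His bounds are uniform over directions, provided that the resulting class of functions is of VC type. For $m=1$ the stated rate is $\sqrt{\log n/N}$, as for a known direction. None of this covers the natural parameter set, a ball of the Hilbert space. Entropy conditions in the norm, of the kind used in [16], also fail there, because a ball is not compact.

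Our objective is the exact law for a ball. We prove that
$$
\text{maximal standardized error}\ \sim\ \mathfrak c_p\sqrt{\frac{\log\det(I+R^2h^{-2}\Sigma)}{N}},
$$
where $\mathfrak c_p$ depends only on the smoothing kernel and on the exponent $1/p$ of eigenvalue decay. For Brownian covariates the log-determinant is asymptotic to $R/h$. The rate of [6] therefore fails on a ball by a power of $h$.

The closest estimates we know are those for Gaussian hyperplane tessellations [13] and for empirical distribution functions of Gaussian projections [2]. They concern different processes and do not identify a limit constant.

Our constant comes from the Parisi formula, proved for spherical models by Talagrand [26] and for several species by Bates and Sohn [3]. The connection between isotropic Gaussian fields and spherical models is due to [18, 20]. Related formulas appear for elastic manifolds [4, 21] and at zero temperature [9], and a Parisi constant governs extremal cuts of sparse graphs [12]. Our Gaussian approximation uses the smooth maximum, as in [7, 10]. What is new here is the reduction of the statistical problem to such a field, throughout the range of consistency, and the evaluation of its maximum on infinite-dimensional ellipsoids.

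Section 2 gives the framework. Section 3 states the law, Section 4 studies the constant, and Section 5 contains applications. Concluding remarks are in Section 6 and proofs in Section 7. The Appendix states the results that we quote.

## 2. Background and preliminaries

### 2.1. Notation

We write $a_n\lesssim b_n$ if $a_n\le Cb_n$, $a_n\asymp b_n$ if this holds in both directions, $a_n\ll b_n$ if $a_n/b_n\to0$, and $a_n\sim b_n$ if $a_n/b_n\to1$. The set of $m$-tuples of distinct integers in $\{1,\dots,n\}$ is $I_n^m$. For a measure $\nu$, we put $\nu(f)=\int f\,d\nu$.

### 2.2. Model

Let $\mathcal H$ be a separable Hilbert space of infinite dimension, and let $\mathcal Y$ be a Polish space. We observe a triangular array $(X_i,Y_i)_{i\le n}$ in which $(X_i,Y_i)$ has law
$$
\gamma_{i/n}(dx)\,Q(i/n,x,dy).
$$
Here $\gamma_u$ is a centered Gaussian measure with injective covariance $\Sigma_u$ and eigenvalues $\lambda_1(u)\ge\lambda_2(u)\ge\cdots$. The finite measure $Q(u,x,\cdot)$ may depend on $n$. Its mass need not be one, so $X_i$ need not be Gaussian. Put $|\eta|_u=\langle\Sigma_u\eta,\eta\rangle^{1/2}$.

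Fix a unit vector $e$. With the usual identification $\langle\theta,e\rangle=1$, the set of directions is
$$
\Theta=\{e+\eta:\ \eta\perp e,\ \|\eta\|\le R\}.
$$
For $z=(u,\theta,t)$, let $g_{u,\theta}$ be the $N(0,|\theta|_u^2)$ density. With $X\sim\gamma_u$, set
$$
\nu_z=g_{u,\theta}(t)\;\mathbb E\,Q\Big(u,\ X+(t-\langle\theta,X\rangle)\frac{\Sigma_u\theta}{|\theta|_u^2},\ \cdot\Big),\qquad P_z=\frac{\nu_z}{\nu_z(1)}. \tag{2.1}
$$
Thus $\nu_z(1)$ is the density of the index at $t$, and $P_z$ is the conditional law of the response given that the index equals $t$, at time $u$. For $\mathbf z=(z_1,\dots,z_m)$, the target is
$$
r(\mathbf z)=\int\varphi\,d(P_{z_1}\otimes\dots\otimes P_{z_m}).
$$

### 2.3. Kernel estimation

Given bandwidths $\tau=\tau_n$ and $h=h_n$, let $z$ range over $\mathcal Z=[\tau,1-\tau]\times\Theta\times[-1,1]$. Put
$$
w_i(z)=K_1\Big(\frac{u-i/n}{\tau}\Big)K_2\Big(\frac{\langle\theta,X_i\rangle-t}{h}\Big),\qquad
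\widehat r_n(\mathbf z)=\frac{\sum_{\mathbf i\in I_n^m}\varphi(Y_{i_1},\dots,Y_{i_m})\prod_kw_{i_k}(z_k)}{\sum_{\mathbf i\in I_n^m}\prod_kw_{i_k}(z_k)},
$$
with $0/0=0$. For $\tau=h$, even $K_2$ and $t_k=\langle\theta_k,x_k\rangle$, this is the estimator (2.5) of [6].

The deterministic centering $r_n$ is defined like $r$, with $P_z$ replaced by
$$
P_{n,z}(f)=\sum_i\mathbb E[w_i(z)f(Y_i)]\Big/\sum_i\mathbb Ew_i(z).
$$
Let $\varphi_{k,\mathbf z}$ be the function of $y_k$ obtained by integrating $\varphi$ against $\bigotimes_{l\ne k}P_{z_l}$. With $\kappa=\|K_1\|_2\|K_2\|_2$, define
$$
v_z(f)=\kappa\Big(\frac{\operatorname{Var}_{P_z}f}{\nu_z(1)}\Big)^{1/2},\qquad
s(\mathbf z)=\sum_{k=1}^mv_{z_k}(\varphi_{k,\mathbf z}).
$$
Finally, put
$$
N=n\tau h,\qquad \Gamma_{n,u}=\log\det(I+R^2h^{-2}\Sigma_u),\qquad \Gamma_n=\max_{0\le u\le1}\Gamma_{n,u}.
$$
For $m=1$, $s/\sqrt N$ is the usual pointwise standard error.

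### 2.4. Assumptions

Fix $L<\infty$, $\alpha,c\in(0,1]$ and $p\in[0,1)$.

**Assumption 1.** [Local stationarity and spectrum]

i) $\Sigma_u\le(1+L|u-u'|)\Sigma_{u'}$ for all $u,u'$.

ii) $Q(u,x,\mathcal Y)\ge1/L$, and $Q(u,x,\cdot)\le L\pi_0$ for a probability measure $\pi_0$. Moreover,
$$\|Q(u,x,\cdot)-Q(u',x',\cdot)\|_{TV}\le L(|u-u'|+\|x-x'\|)^\alpha.$$

iii) For each $u$, the function $x\mapsto\#\{j:\lambda_j(u)\ge x\}$ is regularly varying at zero with index $-p$.

**Assumption 2.** [Kernels] $K_1$ and $K_2$ are Lipschitz probability densities. The support of $K_1$ lies in $[-1,1]$, and $K_2(x)+|K_2'(x)|\le Le^{-|x|}$ almost everywhere.

**Assumption 3.** [$U$-kernel] The function $\varphi$ is bounded and symmetric. Its sections $\varphi(\cdot,y_2,\dots,y_m)$ can be covered by $L\varepsilon^{-L}$ brackets of $L^1(\pi_0)$-size $\varepsilon$, for $0<\varepsilon\le1$. Also $s\ge1/L$ on $\mathcal Z^m$.

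**Assumption 4.** [Bandwidths and mixing]

i) $\tau\to0$, $h\le n^{-c}$ and $R=R_n\le L$.

ii) For $i\ne j$, $\theta,\theta'\in\Theta$ and $t,t'\in\mathbb R$,
$$\mathbb P(|\langle\theta,X_i\rangle-t|\le h,\ |\langle\theta',X_j\rangle-t'|\le h)\le Lh^{1+c}.$$

iii) $\log n\ll\Gamma_n\ll N$.

iv) The $\beta$-mixing coefficients of the array satisfy $n\beta(q)\to0$ for some integers $q=q_n\ge1$ with $\log q\ll\log(N/\Gamma_n)$.

### 2.5. Comments on the assumptions

Assumption 1 iii) holds with $p=1/b$ if $\lambda_j(u)\sim C_uj^{-b}$ with $b>1$. It holds with $p=0$ for geometric decay. Assumption 2 allows the Gaussian kernel and the triangular kernel used in [6]. The bracketing condition holds for Kendall's kernel and, with bounded responses, for the variance and Gini kernels.

For fixed $R$, the condition $\log n\ll\Gamma_n$ follows from 4 i), since $\Sigma_u$ has infinite rank. Condition 4 iv) is automatic for finitely dependent data. It also holds when $\beta$ decays faster than every power and $N/\Gamma_n$ grows like a power of $n$.

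The norms $|\cdot|_u$ are uniformly equivalent. By weak compactness and injectivity, $|\theta|_u\asymp1$ on $\Theta$. Lemma 7.2 below gives
$$
\sup_{\mathcal Z^m}|r_n-r|\lesssim\tau^\alpha+h^\alpha. \tag{2.2}
$$

## 3. The exact uniform rate for kernel estimators

Let $\mathsf s$ be the probability measure on $\mathbb R$ with density proportional to $|\widehat K_2|^2$, where $\widehat K_2(w)=\int e^{iwx}K_2(x)dx$. For $D\ge0$, define
$$
B(D)=\int e^{-Dw^2}\mathsf s(dw),\qquad y(D)=-B'(D),\qquad y_0=y(0)=\frac{\|K_2'\|_2^2}{\|K_2\|_2^2}.
$$
Let $\mathcal C$ be the cone of continuous convex functions $\sigma:[0,y_0]\to[0,\infty)$ with $\sigma(0)=0$. Put
$$
\mathcal J(\sigma)=\int_0^\infty\sigma(y(D))\,dD.
$$
Set $\mathfrak c_0=1$ and, for $0<p<1$,
$$
\mathfrak c_p^2=\Big(\frac p{1-p}\Big)^{1-p}\inf_{\sigma\in\mathcal C\setminus\{0\}}\ \mathcal J(\sigma)^{1-p}\int_0^{y_0}\sigma(y)^{p-1}dy. \tag{3.1}
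$$
This constant is positive, because $\mathcal J(\sigma)\gtrsim\sigma(y_0/2)$ and the last integral is at least $\frac{y_0}2\sigma(y_0/2)^{p-1}$.

**Theorem 3.1.** *Under Assumptions 1–4, for every $m\ge1$,*
$$
\sqrt{\frac N{\Gamma_n}}\ \sup_{\mathbf z\in\mathcal Z^m}\frac{|\widehat r_n(\mathbf z)-r_n(\mathbf z)|}{s(\mathbf z)}\ \xrightarrow{\ \mathbb P\ }\ \mathfrak c_p .
$$

**Remark 3.2.** Neither the rate nor the constant depends on $m$, $\varphi$, $Q$ or the serial dependence. For identically distributed observations the factor $K_1$ may be dropped. The proof is the same, with $N=nh$ and $\kappa=\|K_2\|_2$.

## 4. The limit constant

Let $G$ be the centered Gaussian field on $\ell^2$ with covariance $B(\|v-v'\|^2/2)$. Write
$$
\mathfrak m(T)=\mathbb E\sup_{v\in T}G(v),\qquad \mathcal E(a)=\Big\{v:\sum_jv_j^2/a_j\le1\Big\}.
$$

**Theorem 4.1.** *Let $(\lambda_j)$ be a positive sequence whose counting function $\mathfrak n(x)=\#\{j:\lambda_j\ge x\}$ is regularly varying at zero with index $-p$, where $0\le p<1$. Then, as $x\downarrow0$,*
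$$
\mathfrak m(\mathcal E(\lambda/x))\sim\mathfrak c_p\sqrt{\Gamma(x)},\qquad\Gamma(x)=\sum_j\log(1+\lambda_j/x).
$$

**Proposition 4.2.** *For $0<p<1$,*
$$
\mathfrak c_p^2\le\frac{y_0^p}{p^p(1-p)^{1-p}},
$$
*and the inequality is strict for every kernel when $p>1/3$. If $K_2$ is the standard normal density, then*
$$
\mathfrak c_p^2=\begin{cases}\dfrac1{(2p)^p(1-p)^{1-p}},&0<p\le1/3,\\[3mm]
\dfrac34\Big(\dfrac p{1-p}\Big)^{1-p}\Big(\dfrac{4-2p}{1+2p}\Big)^{2-p},&1/3\le p<1.\end{cases}
$$

The first case has a linear minimizer in (3.1), and the second has a strictly convex one when $p>1/3$. In spin glass terms, these correspond to one-step and full replica symmetry breaking.

## 5. Applications

### 5.1. The bandwidth threshold

**Corollary 5.1.** *Suppose that Assumptions 1–3 and 4 i)–ii) hold, that $R$ is fixed, that $N\gg\log n$, and that $\beta(q)=0$ for some fixed $q$. Then*
$$
\sup_{\mathcal Z^m}|\widehat r_n-r|\xrightarrow{\mathbb P}0\quad\Longleftrightarrow\quad N/\Gamma_n\to\infty .
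$$

**Example 5.2.** For Brownian covariates, $p=1/2$ and $\Gamma_n=\log\cosh(R/h)\sim R/h$. Take $\tau=h$. A fixed direction requires only $nh^2\gg\log n$, whereas uniform consistency over $\Theta$ holds exactly when $nh^3\to\infty$. In that case, with the Gaussian kernel,
$$
\sqrt{nh^3}\ \sup_{\mathcal Z^m}\frac{|\widehat r_n-r_n|}s\ \xrightarrow{\mathbb P}\ \Big(\frac{9\sqrt6}{16}R\Big)^{1/2}.
$$

### 5.2. The minimax rate

Uniformity over directions costs $2p$ additional dimensions, and no estimator avoids this cost.

**Corollary 5.3.** *Let $R$ be fixed, $\lambda_j(u)\sim C_uj^{-1/p}$ with $0<p<1$, and $\tau=h=n^{-1/(2\alpha+2+2p)}$. Under Assumptions 1–4,*
$$
\sup_{\mathcal Z^m}|\widehat r_n-r|=O_{\mathbb P}\big(n^{-\alpha/(2\alpha+2+2p)}\big).
$$
*No estimator attains a smaller order uniformly in $Q$. This is already so for $m=1$, binary responses and independent covariates with a known Gaussian law.*

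### 5.3. Bands after selection of the index

Consider the bands $\widehat r_n\pm C\,s\sqrt{\Gamma_n/N}$. By Theorem 3.1, they contain $r_n$ on all of $\mathcal Z^m$ with probability tending to one if $C>\mathfrak c_p$, and to zero if $C<\mathfrak c_p$. In the first case they are valid after any data-driven choice of directions in $\Theta$. By (2.2), $r$ can replace $r_n$ when $\tau^\alpha+h^\alpha\ll\sqrt{\Gamma_n/N}$.

## 6. Concluding remarks

A projection is one-dimensional, but a search over projections involves the whole covariance spectrum. Theorem 3.1 measures this effect exactly, to first order.

The proof uses the Gaussian reference measure to obtain isotropy, and we do not know how far the constant is universal. The fluctuations of the maximum around its leading term remain open. So does the effect of estimating $\Gamma_n$, $p$ and $s$ in the bands.

## 7. Mathematical developments

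### Proof of Theorem 4.1

The canonical metric of $G$ is translation invariant and is at most $\sqrt{y_0}\|v-v'\|$. The Sudakov–Fernique inequality and Gaussian concentration therefore give, for $\varepsilon>0$,
$$
\begin{gathered}
\mathfrak m(\mathcal E(a))\le\Big(y_0\sum_ja_j\Big)^{1/2},\qquad
\mathfrak m\Big(\bigcup_{l\le M}T_l\Big)\le\max_l\mathfrak m(T_l)+\sqrt{2\log M},\\
\mathfrak m(T+T')\le\sqrt{1+\varepsilon}\,\mathfrak m(T)+\sqrt{1+1/\varepsilon}\,\mathfrak m(T').
\end{gathered}\tag{7.1}
$$

Take a maximal $\delta$-separated subset $\mathcal N$ of the section of $\mathcal E(a)$ spanned by the coordinates with $a_j\ge\delta^2$. Comparison of volumes shows that
$$
\mathcal E(a)\subset\mathcal N+\mathcal E(2(a\wedge\delta^2)),\qquad
\log|\mathcal N|\le\sum_{a_j\ge\delta^2}\log(3\sqrt{a_j}/\delta). \tag{7.2}
$$
Both $\log|\mathcal N|$ and $\delta^{-2}\sum_j(a_j\wedge\delta^2)$ are $O(\sum_j\log(1+a_j/\delta^2))$. Taking $\delta=1$ gives
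$$
\mathfrak m(\mathcal E(a))\lesssim\Big(\sum_j\log(1+a_j)\Big)^{1/2}. \tag{7.3}
$$

We have $\Gamma(x)=\int_0^\infty\mathfrak n(x')(x+x')^{-1}dx'$. By Karamata's theorem and Potter's bounds [5],
$$\sum_{\lambda_j<x}\lambda_j/x=O(\mathfrak n(x)),\qquad \mathfrak n(x)/\Gamma(x)\to\pi^{-1}\sin\pi p,$$
and $\Gamma$ is regularly varying with index $-p$. In particular, for $p'>p$, small $x$ and $\delta\le1$,
$$
\Gamma(\delta^2x)\lesssim\delta^{-2p'}\Gamma(x). \tag{7.4}
$$

**Step 1: the case $p=0$.** Put $a=\lambda/x$ and $k=\mathfrak n(x)$. Then $\sum_j(a_j\wedge1)=o(\Gamma)$, so $k=o(\Gamma)$ and $\sum_{j\le k}\log a_j\sim\Gamma$. The upper bound follows from (7.1) and (7.2) with $\delta=1$.

For fixed $M$, the ellipsoid contains an $M$-separated set of at least $M^{-k}\prod_{j\le k}\sqrt{a_j}$ points. Comparison with independent normal variables gives
$$\liminf\mathfrak m(\mathcal E(a))/\sqrt\Gamma\ge(1-B(M^2/2))^{1/2}.$$
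Let $M\to\infty$.

**Step 2: products of spheres.** Split $\mathbb R^k$ into a fixed number of blocks of dimensions $k_l$, with $k_l/k\to w_l>0$. Let $T_{\mathbf r}$ be the product of the spheres of squared radii $r_l>0$. We claim that
$$
\frac{\mathfrak m(T_{\mathbf r})}{\sqrt k}\to E(\mathbf r):=\inf_{\mu_l>0,\ \sigma\in\mathcal C}\ \frac12\Big\{\sum_lr_l\mu_l+\sum_lw_l\int_0^{y_0}\frac{dy}{\mu_l+\sigma(y)}+\mathcal J(\sigma)\Big\}. \tag{7.5}
$$

Both sides increase with the function $y(\cdot)$, and both are multiplied by $\sqrt C$ when $y(\cdot)$ is multiplied by $C$. Restricting $\mathsf s$ to $[-M,M]$ replaces $y$ by a function $y_M$. Chebyshev's association inequality gives $(y_M(0)/y_0)\,y\le y_M\le y$, and $y_M(0)\to y_0$. Hence it suffices to prove (7.5) for compactly supported $\mathsf s$.

Let $F_\beta=\mathbb E\log\int e^{\beta\sqrt kG}$, the integral being taken against the uniform probability on $T_{\mathbf r}$. Clearly $F_\beta\le\beta\sqrt k\,\mathfrak m(T_{\mathbf r})$. Take an $\varepsilon$-net $\mathcal N$ of $T_{\mathbf r}$ with at most $(C/\varepsilon)^k$ points. Averaging over rotations of the blocks and using Jensen's inequality gives
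$$\beta\sqrt k\,\mathfrak m(\mathcal N)\le F_\beta+\log|\mathcal N|.$$
By (7.1), $\mathfrak m(T_{\mathbf r})\le\sqrt{1+\varepsilon}\,\mathfrak m(\mathcal N)+C\sqrt{\varepsilon k}$. So it is enough to show that $\lim_{\beta\to\infty}\lim_kF_\beta/(\beta k)=E(\mathbf r)$.

Apply Theorem A.1 to
$$\xi(\mathbf q)=\beta^2B\Big(\sum_lr_l(1-q_l)\Big).$$
This function is entire and convex, and its coefficients are nonnegative. Put $\bar r=\sum_lr_l$. Along an admissible path, $D=\sum_lr_l(1-\Phi_l(q))$ decreases strictly from $\bar r$ to $0$. We use $y=y(D)$ as the variable, and write $D(y)$ for the inverse function. Define $\sigma\in\mathcal C$ and $\mu_l$ by
$$
\sigma=0\ \text{ on }[0,y(\bar r)],\qquad\sigma'(y)=\beta\zeta([0,q])\ \text{ above }y(\bar r),\qquad b_l=\frac{\beta r_l}{w_l}\{\mu_l+\sigma(y_0)\}.
$$
Then
$$\xi_l=\frac{\beta^2r_ly}{w_l},\qquad b_l-d_l=\frac{\beta r_l}{w_l}\{\mu_l+\sigma(y)\},\qquad d\vartheta=\beta^2(\bar r-D)\,dy.$$
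The constraint on $b_l$ becomes $\mu_l>0$. Since $\int\sigma'(y)D(y)dy=\mathcal J(\sigma)$, the two terms $\bar r\sigma(y_0)$ in (A.1) cancel. Thus $\beta^{-1}$ times (A.1) equals the functional in (7.5) minus
$$(2\beta)^{-1}\sum_lw_l(1+\log b_l).$$

This correction tends to zero for fixed $(\mu,\sigma)$. For $\beta\ge1$ it is at most $C\beta^{-1}(1+\log\beta+\sum_l\mu_l)$, and the last term is absorbed by $\sum_lr_l\mu_l$. Every $\sigma\in\mathcal C$ that vanishes on $[0,y(\bar r)]$ and has slope at most $\beta$ occurs. By truncation of slopes, the limit as $\beta\to\infty$ is the infimum in (7.5) over functions that vanish on $[0,y(\bar r)]$.

That restriction does not change the infimum. Given any $(\mu,\sigma)$, put $\sigma_0=\sigma(y(\bar r))$ and pass to $\mu_l+\sigma_0$ and $(\sigma-\sigma_0)_+$. The denominators do not decrease. The first sum grows by $\bar r\sigma_0$, and $\mathcal J$ falls by at least that amount. This proves (7.5).

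**Step 3: finitely many axis lengths.** For a measure $\varpi$ on $(0,\infty)$, put
$$
\mathcal P(\varpi)=\inf_{\mu>0,\ \sigma\in\mathcal C}\frac12\Big\{\mu+\int\!\!\int_0^{y_0}\frac{dy\,\varpi(da)}{\mu/a+\sigma(y)}+\mathcal J(\sigma)\Big\}.
$$
Scaling $(\mu,\sigma)$ shows that $\mathcal P(C\varpi)=\sqrt C\,\mathcal P(\varpi)$.

Let $\mathcal E\subset\mathbb R^k$ have squared semiaxis $a_l$ on block $l$. It contains $T_{\mathbf r}$ whenever $\sum_lr_l/a_l\le1$. It also lies within distance $\varepsilon$ of a union of such sets, whose number does not depend on $k$. By (7.1) and (7.5), $\mathfrak m(\mathcal E)/\sqrt k\to\sup_{\mathbf r}E(\mathbf r)$.

Since $E$ is concave, the supremum may be taken over the closed simplex. The functional in (7.5) is affine in $\mathbf r$ and convex in $(\mu,\sigma)$. The minimax theorem therefore replaces $\sum_lr_l\mu_l$ by $\mu=\max_la_l\mu_l$, and it is then best to take $\mu_l=\mu/a_l$. Hence
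$$
\mathfrak m(\mathcal E)/\sqrt k\to\mathcal P\Big(\sum_lw_l\delta_{a_l}\Big).
$$

**Step 4: the case $0<p<1$.** With $a=\lambda/x$, the measures $\Gamma^{-1}\sum_j\delta_{a_j}$ converge vaguely to
$$
\varpi_p(da)=\frac{p\sin\pi p}\pi\,a^{-p-1}da,\qquad\text{and}\qquad\int\log(1+a)\,\varpi_p(da)=1.
$$
So the coordinates with $a_j\notin[1/M,M]$ carry a fraction of $\Gamma$ that vanishes as $x\to0$ and then $M\to\infty$. By (7.1) and (7.3), they may be discarded.

Round the remaining $a_j$ up and down on a geometric grid. Multiplying all axes $a$ by $1+\varepsilon$ multiplies $\mathcal P$ by a factor between $1$ and $1+\varepsilon$. Step 3 therefore gives
$$\lim_{x\to0}\mathfrak m(\mathcal E(a))/\sqrt\Gamma=\lim_{M\to\infty}\mathcal P(\varpi_p|_{[1/M,M]}).$$

This limit is at most $\mathcal P(\varpi_p)$. For the reverse inequality, replace a competitor $(\mu,\sigma)$ for the truncated measure by $(\mu+\varepsilon,\sigma+\varepsilon y)$. This adds at most $\varepsilon$ to its value. The omitted range then contributes at most
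$$\varepsilon^{-1}\int_{a\notin[1/M,M]}\log(1+y_0a)\,\varpi_p(da),$$
which tends to zero as $M\to\infty$.

Finally, $\int(\mu/a+\sigma)^{-1}\varpi_p(da)=p\mu^{-p}\sigma^{p-1}$. Minimizing over $\mu$ and over the scale of $\sigma$, by the weighted arithmetic–geometric mean inequality, gives $\mathcal P(\varpi_p)=\mathfrak c_p$. ∎

### Proof of Proposition 4.2

The choice $\sigma(y)=y$ has $\mathcal J(\sigma)=1$ and gives the upper bound. Perturb it in the direction $(y-y(D))_+$, and put $x=y(D)/y_0$. The logarithmic derivative of the product in (3.1) is
$$
(1-p)\Big\{\frac{x^p-px}{1-p}-B(D)-Dy(D)\Big\}.
$$
The density of $\mathsf s$ is bounded, and is continuous and positive at zero. Hence $B(D)\gtrsim D^{-1/2}$ and $y(D)\lesssim D^{-3/2}$ for large $D$. If $p>1/3$, the derivative is negative for large $D$.

For the normal density, $B(D)=(1+D)^{-1/2}$ and $y_0=1/2$. In the variable $x=2y$, the two integrals in (3.1) are
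$$
\mathcal J=\frac23\int_0^1\sigma\,x^{-5/3}dx,\qquad\mathcal I=\frac12\int_0^1\sigma^{p-1}dx .
$$
By Hölder's inequality, $\mathcal J^{1-p}\mathcal I$ is minimized among all positive functions by $\sigma=x^{5/(6-3p)}$. This function is convex if $p\ge1/3$. It gives $\mathcal J=(4-2p)/(1+2p)$ and $\mathcal I=3\mathcal J/4$.

If $p\le1/3$, write $\sigma=xg(x)$ with $g$ nondecreasing, and let $\mathbb E_p$ denote integration against $px^{p-1}dx$. Relative to the linear choice, the product is multiplied by $(\mathbb E_{1/3}g)^{1-p}\,\mathbb E_pg^{p-1}$. This is at least one, by stochastic ordering and Jensen's inequality. ∎

### The linear term

Write $\Gamma=\Gamma_n$ and $\rho=\Gamma/N$. Put
$$
S(f,z)=N^{-1/2}\sum_i\{f(Y_i)w_i(z)-\mathbb Ef(Y_i)w_i(z)\}.
$$
Let $W$ be the centered Gaussian process with
$$\mathbb EW(f,z)W(f',z')=N^{-1}\sum_i\mathbb E[(ff')(Y_i)w_i(z)w_i(z')].$$
Its variance is uniformly bounded for bounded $f$. Let $u_n$ maximize $\Gamma_{n,u}$ on $[\tau,1-\tau]$, and put $z_n=(u_n,e,0)$. By Assumption 1 i), $\Gamma_{n,u_n}\sim\Gamma$.

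**Proposition 7.1.** *Let $\mathcal F_n$ be a uniformly bounded set of $n^{O(1)}$ measurable functions. Then*
$$
\sup_{f\in\mathcal F_n,\ z\in\mathcal Z}\big\{\Gamma^{-1/2}|S(f,z)|-\mathfrak c_p\kappa\,\nu_z(f^2)^{1/2}\big\}\le o_{\mathbb P}(1). \tag{7.6}
$$
*For any $f_n\in\mathcal F_n$ and $\varepsilon>0$,*
$$
\sup_{\theta\in\Theta,\ |\theta-e|_0\le\varepsilon}\Gamma^{-1/2}S(f_n,(u_n,\theta,0))\ge\mathfrak c_p\kappa\,\nu_{z_n}(f_n^2)^{1/2}-o_{\mathbb P}(1). \tag{7.7}
$$

*Proof.* Fix $p'\in(p,1)$. Put $\delta=\rho^{c^2/30}$ and $\Gamma'=\delta^{-2p'}\Gamma$. Since $\rho\ge1/n$, we have $h^c\le\rho^{c^2}$. Also $q=\rho^{-o(1)}$. Hence
$$
q\delta^{2-2p'}+q\sqrt\rho\,\delta^{-10}+qh^c\delta^{-7}\to0. \tag{7.8}
$$

**Step 1: discretization.** The ellipsoid $h^{-1}\Sigma_0^{1/2}(\Theta-e)$ has squared semiaxes at most $R^2\lambda_j(0)/h^2$. By (7.2) and (7.4), there are a set $\Theta_n\subset\Theta$ and an ellipsoid $\mathcal D=\{\sum_jx_j\eta_j:\sum_jx_j^2\le1\}$ such that
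$$
\Theta\subset\Theta_n+\mathcal D,\qquad\log|\Theta_n|\lesssim\Gamma',\qquad\sup_{\eta\in\mathcal D}|\eta|_0\lesssim h\delta,\qquad\sum_j|\eta_j|_0^2\lesssim h^2\delta^2\Gamma'.
$$
Let $\mathcal Z_n$ consist of the points with $\theta\in\Theta_n$ and with $(u,t)$ on a grid of mesh $n^{-3}$ containing $(u_n,0)$. Rounding $(u,t)$ changes $S$ by $o(1)$. We show that rounding $\theta$ changes it by $o_{\mathbb P}(\sqrt\Gamma)$, uniformly.

Fix $f$ and $(u,\theta,t)\in\mathcal Z_n$. For $\eta\in\mathcal D$, write
$$
a_i=\frac{\langle\theta,X_i\rangle-t}h,\qquad\omega_i=\frac1{1+|a_i|},\qquad x_i=\frac{\langle\eta,X_i\rangle}h.
$$
Let $\bar x_i$ be $x_i$ truncated at $\pm1/(2\omega_i)$. As a function of $x_i$, the difference $K_2(a_i+\bar x_i)-K_2(a_i)$ is bounded, vanishes at zero and is $C\omega_i$-Lipschitz. The same holds for $\psi_i=1\wedge(4\omega_i|x_i|-1)_+$, and
$$
|K_2(a_i+x_i)-K_2(a_i+\bar x_i)|\lesssim\psi_i .
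$$
Only $O(n\tau)$ indices lie in the time window. By Lemma 7.2 ii), their sum satisfies $\sum_i\mathbb E\psi_i\le C_kN\delta^k$ for every $k\ge2$. For large $k$, this is $o(\sqrt{N\Gamma})$.

It remains to bound centered sums of functions $\phi_i(x_i)$ with the three properties above. Here $\phi_i$ may depend on $(X_i,Y_i)$.

Split the indices into $q$ residue classes. At a total cost $n\beta(q)$ in probability, each class may be treated as independent. For one class, symmetrization, contraction and Lemma 7.2 ii) give
$$
\mathbb E\sup_{\eta\in\mathcal D}\Big|\sum_i(\phi_i-\mathbb E\phi_i)\Big|\lesssim\frac1h\Big(\sum_{i,j}\mathbb E\,\omega_i^2\langle\eta_j,X_i\rangle^2\Big)^{1/2}\lesssim\delta\sqrt{N\Gamma'/q}.
$$
The variance of each sum is $O(N\delta^2/q)$. Apply Talagrand's inequality at level $C\Gamma'$, and take a union bound over $\mathcal F_n\times\mathcal Z_n$ and the classes. With probability tending to one, all the centered sums are
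$$
O\big(\delta\sqrt{qN\Gamma'}+q\Gamma'\big)=o(\sqrt{N\Gamma}),
$$
by (7.8).

The same rounding is harmless for $W$. Indeed, $|K_2(a_i+x)-K_2(a_i)|\lesssim\omega_i|x|$ for all $x$. So the canonical distance of $W$ in $\theta$ is $O(|\theta-\theta'|_0/h)$. Sudakov–Fernique comparison and concentration bound its largest oscillation on the cells by $O_{\mathbb P}(\delta\sqrt{\Gamma'})=o_{\mathbb P}(\sqrt\Gamma)$.

**Step 2: Gaussian approximation.** Let $\mathcal A\subset(\pm\mathcal F_n)\times\mathcal Z_n$, so that $\log|\mathcal A|\lesssim\Gamma/\delta^2$. Let $(b_a)_{a\in\mathcal A}$ be deterministic. We claim that
$$
\mathbb E\chi\big(\Gamma^{-1/2}\max_a(S_a-b_a)\big)-\mathbb E\chi\big(\Gamma^{-1/2}\max_a(W_a-b_a)\big)\to0 \tag{7.9}
$$
for every bounded $\chi$ with three bounded derivatives.

Divide time into long blocks of length $q_1=q\lceil\delta^{-4}\rceil$, separated by short blocks of length $q$. Split the short blocks into $q$ residue classes, couple, and apply Bernstein's inequality. Uniformly on $\mathcal A$, their contribution to $S$ is
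$$O_{\mathbb P}\big(\delta\sqrt{q\Gamma}+q\Gamma\delta^{-2}N^{-1/2}\big)=o_{\mathbb P}(\sqrt\Gamma).$$

By coupling again, the contributions $U_j\in\mathbb R^{\mathcal A}$ of the long blocks may be taken independent, and independent of $W$. They are centered and satisfy $\|U_j\|_\infty\le\ell:=Cq_1/\sqrt N$.

Assumption 4 ii) and the decay of $K_2$ give $\mathbb Ew_i(z)w_{i'}(z')\lesssim h^{1+c}$ for $i\ne i'$. Also $\mathbb Ew_i(z)\lesssim h$. Thus the entries of $\sum_j\operatorname{Cov}U_j-\operatorname{Cov}W$ are bounded by $\Delta=C(\delta^4+q_1h^c)$.

Put
$$
\Lambda=\sqrt\Gamma\,\delta^{-3},\qquad F(x)=\Lambda^{-1}\log\sum_ae^{\Lambda(x_a-b_a)},\qquad\Psi=\chi(F/\sqrt\Gamma).
$$
The function $F$ differs from the maximum by $O(\delta\sqrt\Gamma)$. The weights $g_a=\partial_aF$ are positive and sum to one. Differentiation gives
$$
\sum_{a,a'}|\partial_{aa'}\Psi|\lesssim\frac\Lambda{\sqrt\Gamma},\qquad
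|\nabla^3\Psi(x)[v,v,v']|\lesssim\frac{\Lambda^2}{\sqrt\Gamma}\|v'\|_\infty\sum_ag_a(x)v_a^2 .
$$
Since $\Lambda\ell\to0$, a displacement of sup norm at most $\ell$ changes each $g_a$ by a bounded factor.

Let $Z_t=\sqrt t\sum_jU_j+\sqrt{1-t}\,W$. Gaussian integration by parts gives
$$
2\frac d{dt}\mathbb E\Psi(Z_t)=t^{-1/2}\sum_j\mathbb E\nabla\Psi(Z_t)[U_j]-\mathbb E\operatorname{tr}\{\nabla^2\Psi(Z_t)\operatorname{Cov}W\}.
$$
Expand the $j$th term around $Z_t-\sqrt tU_j$, which is independent of $U_j$. Then move the argument of the Hessian back to $Z_t$. The term becomes $\mathbb E\operatorname{tr}\{\nabla^2\Psi(Z_t)\operatorname{Cov}U_j\}$, with error at most
$$
C\Lambda^2\Gamma^{-1/2}\ell\sum_a\mathbb Eg_a(Z_t)\,\mathbb EU_{ja}^2 .
$$
Since $\sum_j\mathbb EU_{ja}^2\lesssim1$, the derivative is
$$
O\big((\Lambda^2\ell+\Lambda\Delta)/\sqrt\Gamma\big)=O\big(q\sqrt\rho\,\delta^{-10}+\delta+qh^c\delta^{-7}\big).
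$$
By (7.8), this proves (7.9).

**Step 3: the Gaussian maximum.** Fix $\varepsilon'>0$, and take the corresponding subspace $V$ from Lemma 7.3. Put
$$
\mathcal E_u=h^{-1}\Sigma_u^{1/2}\{\eta\in V:\|\eta\|\le R\}.
$$
By interlacing, compression to $V$ changes the eigenvalue counting function by a bounded amount. Theorem 4.1 therefore gives $\mathfrak m(\mathcal E_u)\sim\mathfrak c_p\sqrt{\Gamma_{n,u}}$. This is uniform in $u$, because both sides change by a factor $1+O(|u-u'|)$ when $u$ is replaced by $u'$.

Write $\theta=e+\eta_0+\eta$, with $\eta\in V$ and $\eta_0\perp V$. A *slice* is a set on which $f,u,t,\eta_0$ are fixed. On a slice, $\nu_z(f^2)$ varies by $O(\varepsilon'^\alpha)$. Lemma 7.3 and the Sudakov–Fernique inequality show that, for any $z$ in the slice,
$$
\mathbb E\sup_{\rm slice}W\le\{\kappa^2\nu_z(f^2)+C\varepsilon'^\alpha\}^{1/2}(\mathfrak c_p+o(1))\sqrt\Gamma .
$$

For the points of $\mathcal Z_n$, round the finitely many coordinates of $\eta_0$ towards zero on a grid of mesh $n^{-3}$. The changes in $W$ have standard deviations $O(n^{-2})$, so their maximum is negligible. Only $n^{O(1)}$ slices remain. By concentration, a union bound over them costs $O_{\mathbb P}(\sqrt{\log n})=o_{\mathbb P}(\sqrt\Gamma)$. Letting $\varepsilon'\to0$ proves (7.6) for $W$ on $\mathcal Z_n$.

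For the lower bound, use the slice $f=f_n$, $u=u_n$, $t=0$, $\eta_0=0$. The reverse Sudakov–Fernique comparison bounds its expected supremum below by
$$(\kappa^2\nu_{z_n}(f_n^2)-C\varepsilon'^\alpha)_+^{1/2}\,\mathfrak m(\mathcal E_{u_n}).$$
For small $\varepsilon'$ and large $n$, this slice and its rounding to $\Theta_n$ lie in $\{|\theta-e|_0\le\varepsilon\}$. Concentration and Step 1 give (7.7) for $W$ on $\Theta_n$.

By (7.9), both conclusions pass to $S$ on the nets. Step 1 and Lemma 7.2 i) extend (7.6) to $\mathcal Z$. ∎

### Proof of Theorem 3.1

Let $\widehat P_z=\sum_iw_i(z)\delta_{Y_i}/\sum_iw_i(z)$. By Lemma 7.2 i) and (7.6) with $f=1$, we have $\sum_iw_i(z)=N\{\nu_z(1)+o_{\mathbb P}(1)\}$ uniformly. Moreover,
$$
(\widehat P_z-P_{n,z})(f)=\frac{\sqrt N\,S(f-P_{n,z}(f),z)}{\sum_iw_i(z)}. \tag{7.10}
$$
Apply (7.6) to functions $f-b$, with $b$ on a grid of mesh $1/n$. We obtain
$$
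|(\widehat P_z-P_{n,z})(f)|\le\sqrt\rho\,\{\mathfrak c_pv_z(f)+o_{\mathbb P}(1)\}, \tag{7.11}
$$
uniformly in $z$ and in $f$ from any bounded family of polynomial size.

The measure $\widehat P_z$ is positive, and $P_{n,z},P_z\le C\pi_0$. Using brackets of size $1/n$, we see that (7.11) holds uniformly over every bounded class with polynomial bracketing numbers.

It also holds uniformly over mixtures of sections of $\varphi$ by signed measures of total variation at most two. To see this, we use Maurey's sampling argument. Such a mixture $f$ is the mean of an average $\bar f$ of $k$ independent random functions, each equal to zero or to $\pm2$ times a section. For fixed $k$, these averages have polynomial bracketing numbers. Also, the mean of $v_z(\bar f)$ is at most $v_z(f)+Ck^{-1/2}$. Average (7.11) over $\bar f$, and let $k\to\infty$ after $n$.

Tuples with a repeated index have total weight $O_{\mathbb P}(N^{m-1})$. Telescoping therefore gives, uniformly,
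$$
\widehat r_n(\mathbf z)-r_n(\mathbf z)=\sum_{k=1}^m(\widehat P_{z_k}-P_{n,z_k})(f_k)+O_{\mathbb P}(1/N), \tag{7.12}
$$
where $f_k$ is $\varphi$ integrated against $\widehat P_{z_l}$ for $l<k$ and against $P_{n,z_l}$ for $l>k$. Each $f_k$ is a mixture of sections. A second telescoping, with (7.11) and Lemma 7.2 i), shows that $\|f_k-\varphi_{k,\mathbf z}\|_\infty=o_{\mathbb P}(1)$ uniformly. Hence
$$|\widehat r_n-r_n|\le\sqrt\rho\,\{\mathfrak c_ps+o_{\mathbb P}(1)\},$$
which is the upper bound.

For the lower bound, let $f^*=\varphi_{1,(z_n,\dots,z_n)}$. Take $\mathbf z=(z,\dots,z)$, with $z=(u_n,\theta,0)$ and $|\theta-e|_0\le\varepsilon$. By symmetry and Lemma 7.2 i), $\|f_k-f^*\|_\infty\le C\varepsilon^\alpha+o_{\mathbb P}(1)$. By (7.11), the right side of (7.12) equals
$$m(\widehat P_z-P_{n,z})(f^*)$$
up to an error of at most $\sqrt\rho\,\{C\varepsilon^\alpha+o_{\mathbb P}(1)\}$.

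Replacing $P_{n,z}(f^*)$ by $P_{z_n}(f^*)$ in (7.10) causes an error of the same order. Now apply (7.7) to $f^*-P_{z_n}(f^*)$. The supremum of (7.12) over these $\mathbf z$ is at least
$$\sqrt\rho\,\{\mathfrak c_pm\,v_{z_n}(f^*)-C\varepsilon^\alpha-o_{\mathbb P}(1)\}.$$
On this set $s(\mathbf z)=m\,v_{z_n}(f^*)+O(\varepsilon^{\alpha/2})$. Let $\varepsilon\to0$. ∎

### Proof of Corollary 5.1

Sufficiency follows from Theorem 3.1 and (2.2).

Conversely, suppose that the estimator is uniformly consistent and that $N\lesssim\Gamma_n$ along a subsequence. Choose $\varepsilon_n\to0$ so slowly that $\sup|\widehat r_n-r_n|=O_{\mathbb P}(\varepsilon_n)$ and $\varepsilon_nN\gg\log n$. By continuity, there are radii $R_n\le R$ for which the maximal log-determinant equals $\varepsilon_nN$. Theorem 3.1 shows that the error on these smaller balls has exact order $\sqrt{\varepsilon_n}$. This is a contradiction. ∎

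### Proof of Corollary 5.3

Here $\Gamma_n\asymp h^{-2p}$ and $\sqrt{\Gamma_n/N}\asymp h^\alpha$. Together with (2.2), this gives the upper bound.

For the lower bound, take independent covariates with law $\gamma_0$, $\varphi(y)=y$ and $T(x)=(1-|x|)_+$. Let $Y_i=\pm1$ have conditional mean
$$
ah^\alpha\,T\big((i/n-1/2)/h\big)\,T(\langle\theta,X_i\rangle/h).
$$
The Hölder constant of this function is $O(a)$.

By (7.13) below, we can fix $J$ so that the correlation between $\langle\eta,X\rangle$ and $\langle\theta,X\rangle$ is at most $1/2$ in modulus for all nonzero $\eta\in V_J$ and all $\theta\in\Theta$. For fixed $M$, comparison of volumes gives $\exp(c_Mh^{-2p})$ directions in $\Theta\cap(e+V_J)$ at mutual $|\cdot|_0$-distance at least $Mh$.

At $z=(1/2,\theta,0)$, the target equals $ah^\alpha$ under $\theta$. Under any other direction in this family, it is at most $Cah^\alpha/M$. For large $M$, the targets are therefore $ah^\alpha/2$-separated. The Kullback–Leibler divergences are $O(a^2nh^{2\alpha+2})=O(a^2h^{-2p})$. Fano's inequality completes the proof for small $a$. ∎

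### Technical lemmas

By Assumption 1 i), we can write $\Sigma_u=\Sigma_0^{1/2}A_u\Sigma_0^{1/2}$. The positive operators $A_u$ are uniformly bounded above and below, and are Lipschitz in $u$ for the operator norm. The same is then true of $A_u^{1/2}$.

**Lemma 7.2.**

*i) For $\theta,\theta'\in\Theta$ and all real $t,t'$,*
$$\|\nu_z-\nu_{z'}\|_{TV}\lesssim(|u-u'|+|\theta-\theta'|_0+|t-t'|)^\alpha.$$
*Uniformly on $\mathcal Z$,*
$$\nu_z(1)\asymp1,\qquad N^{-1}\sum_i\mathbb Ew_i(z)=\nu_z(1)+o(1),\qquad\|P_{n,z}-P_z\|_{TV}\lesssim\tau^\alpha+h^\alpha.$$

*ii) For $\theta\in\Theta$, $\eta\in\mathcal H$ and $k\ge0$,*
$$\mathbb E\,\omega_i^2|\langle\eta,X_i\rangle|^k\le C_kh|\eta|_0^k.$$

*Proof.* i) Realize $\gamma_u$ by applying the Hilbert–Schmidt operator $\Sigma_0^{1/2}A_u^{1/2}$ to one white noise. The random argument of $Q$ in (2.1) is then locally Lipschitz in $(u,\theta,t)$ in mean, with constant $C(1+|t|)$. The Gaussian density absorbs the factor $1+|t|$. This proves the first bound. The other assertions follow from Assumption 1 ii) and the identity
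$$
\mathbb E[w_i(z)f(Y_i)]=hK_1\Big(\frac{u-i/n}\tau\Big)\int K_2(a)\,\nu_{(i/n,\theta,t+ha)}(f)\,da .
$$

ii) Up to a factor $L$, we may compute under $\gamma_{i/n}$. Write $\langle\eta,X\rangle=b\langle\theta,X\rangle+\zeta$, where $\zeta$ is independent of $\langle\theta,X\rangle$. Both $|b|$ and the standard deviation of $\zeta$ are $O(|\eta|_0)$. The function $(1+|x|^k)g_{u,\theta}(x)$ is bounded, and $\int(1+|x-t|/h)^{-2}dx=2h$. ∎

**Lemma 7.3.** *For every $\varepsilon'>0$ there is a closed subspace $V\subset e^\perp$ of finite codimension with the following properties. First, $|\eta|_0\le\varepsilon'\|\eta\|$ on $V$. Second, for large $n$, all $f\in\mathcal F_n$, and all $z=(u,\theta,t)$ and $z'=(u,\theta',t)$ in $\mathcal Z$ with $0\ne\theta'-\theta\in V$,*
$$
\Big|\frac{\mathbb E\{W(f,z)-W(f,z')\}^2}{2\{1-B(|\theta-\theta'|_u^2/2h^2)\}}-\kappa^2\nu_z(f^2)\Big|\le\varepsilon'.
$$

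*Proof.* Let $V_J$ be the orthogonal complement of $e$ and the first $J$ eigenvectors of $\Sigma_0$. The operators $\Sigma_0^{1/2}A_u$ form a norm-compact family of compact operators. Hence
$$
\varepsilon_J:=\sup_u\sup_{0\ne\eta\in V_J}\frac{\|\Sigma_u\eta\|}{|\eta|_u}\to0. \tag{7.13}
$$
In particular, $|\eta|_u\le\varepsilon_J\|\eta\|$ on $V_J$.

Let $\eta=\theta'-\theta\in V_J$, $D=|\eta|_u^2/2h^2$ and $X\sim\gamma_u$. The variable $\zeta=\langle\eta,X\rangle/|\eta|_u$ is standard normal. We have $X=X^\circ+\zeta v$, where $X^\circ$ is independent of $\zeta$, and $v=\Sigma_u\eta/|\eta|_u$ has norm at most $\varepsilon_J$.

Condition on $\zeta$ and on $\langle\theta,X\rangle=t+ha$. Apart from the time kernel, an observation at time $u$ contributes to the mean squared increment the amount
$$
h\iint H(t+ha,\zeta)\,\mathsf M(da,d\zeta),\qquad
\mathsf M(da,d\zeta)=\{K_2(a)-K_2(a+\sqrt{2D}\zeta)\}^2\frac{e^{-\zeta^2/2}}{\sqrt{2\pi}}\,da\,d\zeta .
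$$
Here $H(x,\zeta)$ is the analogue of $\nu_{(u,\theta,x)}(f^2)$ for the Gaussian law of $X^\circ+\zeta v$, with $\zeta$ fixed. For large $J$, $H$ is uniformly bounded. The coupling argument of Lemma 7.2 i) gives, for $|x|\le2$ and $|\zeta|\le M$ with $M\ge1$,
$$
|H(x,\zeta)-\nu_z(f^2)|\lesssim(|x-t|+M\varepsilon_J)^\alpha .
$$

By Plancherel's identity, $\mathsf M$ has total mass $2\|K_2\|_2^2\{1-B(D)\}\asymp1\wedge D$. Since
$$\int\{K_2(a)-K_2(a+x)\}^2da\lesssim1\wedge x^2,$$
the fraction of this mass on $\{|\zeta|>M\}$ tends to zero as $M\to\infty$, uniformly in $D$.

On the set $\{|\zeta|\le M,\ h|a|>2M|\eta|_u+\sqrt h\}$, the whole segment from $a$ to $a+\sqrt{2D}\zeta$ has modulus at least $|a|/2$. By Assumption 2, this set carries a fraction at most $C_Me^{-1/(2\sqrt h)}$ of the mass.

On the remaining set, $H$ is within $C(M\varepsilon_J+\sqrt h)^\alpha$ of $\nu_z(f^2)$. Choose $M$, then $J$, then $n$ large.

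Finally, apply this estimate at each time $i/n$ in the window, and sum with the weights $N^{-1}K_1^2((u-i/n)/\tau)$. Across the window, $\nu$ changes by $O(\tau^\alpha)$. By concavity, $1-B(D)$ changes by a factor $1+O(\tau)$. This proves the lemma. ∎

## Appendix

**Theorem A.1** (Bates and Sohn [3]). *Split $\mathbb R^k$ into a fixed number of blocks, with $k_l/k\to w_l>0$. Let $\xi(\mathbf q)$ be an entire power series with nonnegative coefficients that is convex on the unit cube. Let $H_k$ be a centered Gaussian field on the product of the unit spheres of the blocks, with covariance $k\,\xi((\langle x_l,x_l'\rangle)_l)$. Put*
$$\xi_l=w_l^{-1}\partial_l\xi,\qquad\vartheta(\mathbf q)=\mathbf q\cdot\nabla\xi(\mathbf q)-\xi(\mathbf q).$$
*Then, with integration against the uniform probability, $k^{-1}\mathbb E\log\int e^{H_k}$ converges to the infimum of*
$$
\sum_l\frac{w_l}2\Big[b_l-1-\log b_l+\frac{\xi_l(0)}{b_l-d_l(0)}+\int_0^1\frac{(\xi_l\circ\Phi)'(q)}{b_l-d_l(q)}dq\Big]-\frac12\int_0^1\zeta([0,q])(\vartheta\circ\Phi)'(q)\,dq, \tag{A.1}
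$$
*where $d_l(q)=\int_q^1\zeta([0,x])(\xi_l\circ\Phi)'(x)\,dx$. The infimum runs over probability measures $\zeta$ on $[0,1]$, continuous nondecreasing maps $\Phi_l:[0,1]\to[0,1]$ with $\sum_lw_l\Phi_l(q)=q$, and numbers $b_l>d_l(0)$.*

A constant term in $\xi$ affects neither side.

**Lemma A.2** ([19]). *Let the processes and classes below be separable.*

*i) (Sudakov–Fernique.) If two centered Gaussian processes satisfy $\mathbb E(G_a-G_b)^2\le\mathbb E(G_a'-G_b')^2$ for all $a,b$, then $\mathbb E\sup G\le\mathbb E\sup G'$.*

*ii) (Gaussian concentration.) If $G$ is a bounded centered Gaussian process with variances at most $v^2$, then $\sup G-\mathbb E\sup G$ is sub-Gaussian with variance parameter $v^2$.*

*iii) (Talagrand.) Let $Z=\sup_\phi|\sum_i\phi_i|$, where the summands are independent, centered and bounded by $C$, and each sum has variance at most $v^2$. With probability at least $1-e^{-x}$, we have $Z\lesssim\mathbb EZ+v\sqrt x+Cx$.*

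**Lemma A.3** (Berbee's coupling [23]). *Any $k$ blocks of the array that are at least $q$ time units apart can be coupled with independent blocks having the same individual laws, so that all blocks agree with probability at least $1-(k-1)\beta(q)$.*
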